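# Bayes-Optimal Exploration via Monotone Prediction for Discounted Bandits with I.I.D. Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a model trained only to predict the next reward explore optimally? We study bandits with $K$ i.i.d. arms, rewards in $[0,1]$, and a geometric horizon with mean $T$. Each arm's features and outcomes may have any joint law. We make one change to next-token training: an arm's predicted reward may never increase as its history grows. If the model's *per-token* loss is within $\varepsilon$ of the best such predictor, then acting greedily on randomly rounded predictions comes within $2\sqrt{K\varepsilon}$ per round of the *Bayes-optimal* policy. This bound does not depend on $T$, is tight up to a constant for $\varepsilon\le 1/(4K)$, and needs no generation or planning.

The constraint also makes retraining on bandit logs a form of policy iteration. Acting greedily on an exact population fit to the logs of any suboptimal policy strictly improves that policy. With predictions rounded to width $h$, repeated exact fits reach the optimal predictor in $\lceil 1/h\rceil+1$ steps, whatever $K$ and $T$ are. With inexact fits and some random exploration, the loop converges geometrically to a horizon-free neighborhood of the optimal value.

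## 1 Introduction

A recommender must explore new items, but the tool that scales best to text and images is supervised prediction. Zhang, Cai, Namkoong and Russo [1] connect the two. They pretrain a sequence model on past feedback, and they implement Thompson sampling by generating the feedback that is missing.

Their reduction leaves three gaps. It targets Thompson sampling, which is not an optimal policy. Its regret penalty depends on the loss summed over $T$ tokens, so a per-token error $\varepsilon$ costs $\sqrt{KT\varepsilon/2}$ per round. And each decision generates up to $KT$ tokens. We give a different reduction to prediction that closes all three gaps when the horizon is geometric.

**Problem setting.** Each day brings $K$ articles drawn i.i.d. from an unknown law. The system sees their features and shows one article to each arriving user. The number of users is geometric with mean $T$, and rewards lie in $[0,1]$. An article's outcomes need not be exchangeable, Markov, or low-dimensional.

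**Our Algorithm.** We pass a sequence model's reward predictions through a running minimum and train on squared loss or log loss. Online, we show the article with the largest rounded prediction. The constraint creates the exploration. A model that cannot raise its forecast later must start high on any article that might become a hit, and loss minimization determines how high.

**Formal Connections to the Gittins Index.** The minimizer of the constrained loss is the running minimum of the Gittins index, a classical object [8, 9]. We show that the *excess loss* controls decision quality, and that the same loss works on adaptively collected data.

**Theoretical Guarantees.** In this setting we prove the following.

- Per-token excess loss $\varepsilon$ on randomized logs gives a gap of at most $2\sqrt{K\varepsilon}$ to the Bayes-optimal value (Theorem 1).
- An exact population fit to any suboptimal policy's logs improves that policy, without propensities or reweighting. With rounding, repeated exact fits terminate at the optimal predictor (Theorem 2). With some randomized days, inexact fits converge to a neighborhood of the optimal value (Theorem 3).
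- The rate $\sqrt{K\varepsilon}$ is optimal over general outcome laws. Ordinary next-token loss admits no such bound under any decoding rule, even for exchangeable outcomes (Theorem 4).

For the fixed horizon of [1] and conditionally i.i.d. outcomes, our regret is at most $1+e$ times the best possible, plus $2e\sqrt{K\varepsilon}$ (Corollary 2).

## 2 Problem formulation

**Online Decision-Making Problem.** Fix integers $K,T\ge2$ and let $\beta=1-1/T$. An article is a draw $(Z,(Y_n,R_n)_{n\ge1})\sim p^*$. Here $Z$ holds its features, $Y_n$ is the feedback from its $n$th showing, and $R_n\in[0,1]$ is the reward from that showing. Usually $R_n=R(Y_n)$. Its *history* before the $n$th showing is $X_n=(Z,Y_{1:n-1})$. The $K$ articles are i.i.d. and are indexed by superscripts.

In round $t$, a policy $\pi$ selects an article $A_t$ using all features, past feedback, and an independent random seed. Let $n_t$ count the showings of $A_t$ up to and including round $t$. The day lasts $H$ rounds, where $H$ is independent of everything else, is not known in advance, and satisfies $\mathbb P(H\ge t)=\beta^{t-1}$. The per-round value is

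$$V(\pi)=\frac1T\,\mathbb E\sum_{t=1}^{H}R^{(A_t)}_{n_t},\qquad V^*=\sup_\pi V(\pi).$$

The supremum includes policies that know $p^*$, so $V^*$ is the Bayes-optimal value.

**Pretraining Phase.** A *predictor* is a measurable map $g$ from histories to $[0,1]$, and we write $g_n=g(X_n)$. Its per-token loss on the logs of $\pi$ is

$$L_\pi(g)=\frac1T\,\mathbb E\sum_{t=1}^{H}\big(R^{(A_t)}_{n_t}-g^{(A_t)}_{n_t}\big)^2 .$$

The policy $\pi_{\rm unif}$ picks one article uniformly and shows it all day. Its logs are non-adaptive sequences, like the historical data in [1]. Its loss is

$$L(g)=\sum_{n\ge1}\frac{\beta^{n-1}}{T}\,\mathbb E(R_n-g_n)^2 .$$

## 3 Exploration via Monotone Prediction

**Phase 1: Pretraining a Monotone Model.** A predictor is *monotone* if $g_1\ge g_2\ge\cdots$ along every outcome sequence. Any sequence model $f_\theta$ with outputs in $[0,1]$ yields one through

$$g_n=\min_{j\le n}f_\theta(Z,Y_{1:j-1}).$$

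The minimum is applied during training. We measure error against the best monotone predictor:

$$\varepsilon_\pi(g)=L_\pi(g)-\inf_{f\text{ monotone}}L_\pi(f),\qquad \varepsilon(g)=\varepsilon_{\pi_{\rm unif}}(g).$$

Training on log loss also controls these quantities (Lemma 1).

**Phase 2: Online Decision-Making via Greedy Selection.** For a monotone $g$ and a width $h>0$, the policy $\pi_{g,h}$ acts as follows.

1. At the start of the day, draw $U\sim\mathrm{Uniform}[0,1)$ and a uniformly random priority order on the articles.
2. In each round, score each article by $\lfloor g(X)/h+U\rfloor$, where $X$ is its current history.
3. Show the article with the highest score, breaking ties by priority.

For $h=0$ the score is $g(X)$ itself. The *unshifted* policy $\bar\pi_{g,h}$ sets $U=0$. After the first $K$ predictions, each round takes one model evaluation.

### 3.1 Interpreting the Algorithm as Bayes-Optimal Play

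**Theorem 1.** *In the setting of Section 2:*

*(a) $L$ has an almost surely unique minimizer $\Gamma$ among monotone predictors, and $V(\pi_{\Gamma,0})=V^*$.*

*(b) For every monotone $g$ and every $h>0$,*

$$V^*-V(\pi_{g,h})\le\underbrace{2h}_{\text{Rounding}}+\underbrace{\frac{K\,\varepsilon(g)}{2h}}_{\text{Prediction error}} .$$

*In particular, if $\varepsilon(g)\le\varepsilon$ and $h=\sqrt{K\varepsilon}/2$, the gap is at most $2\sqrt{K\varepsilon}$.*

*(c) Let $g$ and $f$ be monotone. Suppose that $L(a(g)+b(f))\ge L(g)-\varepsilon$ for all nondecreasing $a,b:[0,1]\to\mathbb R$. Then $V(\pi_{f,h'})-V(\pi_{g,h})\le2h+K\varepsilon/(2h)$ for all $h>0$ and $h'\ge0$.*

Part (c) applies even if $g$ is far from $\Gamma$. A rival model can make much better decisions only if combining the two models lowers the prediction loss.

Learning requires a good class for the scalar $\Gamma$. It does not require a model of the outcomes, which could be free text.

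**Corollary 1.** *Let $\mathcal G$ be a finite class of monotone predictors containing $\Gamma$. Run $\pi_{\rm unif}$ for $m$ days, and let $\hat g\in\mathcal G$ minimize the squared error on the last token of each day. For $\zeta\in(0,1)$, set $\varepsilon=10\log(|\mathcal G|/\zeta)/m$ and $h=\sqrt{K\varepsilon}/2$. With probability at least $1-\zeta$,*

$$V^*-V(\pi_{\hat g,h})\le\sqrt{40K\log(|\mathcal G|/\zeta)/m}.$$

The next result concerns days of exactly $T$ rounds and uses training sequences of length $T$. Let

$$\Delta(\pi)=\frac1T\,\mathbb E\Big[\max_a\sum_{n\le T}R^{(a)}_n-\sum_{t\le T}R^{(A_t)}_{n_t}\Big]$$

be the regret studied in [1].

**Corollary 2.** *Suppose that $R_n=R(Y_n)$ and that the $Y_n$ are i.i.d. given $Z$ and a latent variable. Let a monotone $g$ be within $\varepsilon$ of the best monotone predictor in the loss*

$$\sum_{n<T}\frac{\beta^{n-1}}T\,\mathbb E(R_n-g_n)^2+\beta^{T-1}\,\mathbb E(R_T-g_T)^2 .\tag{1}$$

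*Then, with $h=\sqrt{K\varepsilon}/2$,*

$$\Delta(\pi_{g,h})\le(1+e)\inf_\pi\Delta(\pi)+2e\sqrt{K\varepsilon}.$$

### 3.2 Retraining on Bandit Logs

Real logs come from a deployed policy, which abandons most articles early. The monotone fit to such logs is generally not $\Gamma$. Its bias, however, always points in the same direction, and retraining removes it.

**Theorem 2 (Exact fits).** *In the setting of Section 2, let $\pi_0$ be any policy. "Fit" means the monotone minimizer of the population loss, which exists and is almost surely unique.*

*(a) If $g$ is the fit to the logs of $\pi_0$ and $\pi^+=\pi_{g,0}$, then*

$$V(\pi^+)-V(\pi_0)\ge\Big(\frac{V^*-V(\pi^+)}{K}\Big)^K .$$

*Hence $\pi^+$ is never worse than $\pi_0$, and it is strictly better unless $\pi_0$ is optimal.*

*(b) Fix $h>0$. For $k\ge1$, let $g^{[k]}$ be the fit to the logs of $\pi_{k-1}$, and let $\pi_k=\bar\pi_{g^{[k]},h}$. Then, almost surely,*

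$$\min\{\Gamma,(k-1)h\}\le g^{[k]}\le g^{[k+1]}\le\Gamma .$$

*For all $k\ge1+1/h$, therefore, $g^{[k]}=\Gamma$ and $V(\pi_k)\ge V^*-h$.*

The step count in (b) does not depend on $K$, $T$ or $p^*$. An exact fit may, however, rely on very rare histories. Some randomized days make the loop robust to fitting error. Let $\mathrm{mix}_\delta(\pi)$ run $\pi_{\rm unif}$ for the day with probability $\delta$, and $\pi$ otherwise.

**Theorem 3 (Inexact fits).** *In the setting of Section 2, fix $\delta\in(0,1)$ and $\varepsilon\ge0$, and set $h=\sqrt{K\varepsilon/\delta}$. Start from $\sigma_0=\mathrm{mix}_\delta(\pi_0)$ for any $\pi_0$. At step $k$, take any monotone $g$ with $\varepsilon_{\sigma_k}(g)\le\varepsilon$ and set $\sigma_{k+1}=\mathrm{mix}_\delta(\pi_{g,h})$. Then for every $k$,*

$$V^*-V(\sigma_k)\le\delta+(1-\delta/K)^k+2(K/\delta)^{3/2}\sqrt\varepsilon .$$

### 3.3 Lower Bounds

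For a generative model $q$, define the *ordinary* per-token excess loss as

$$\sum_{n\ge1}\frac{\beta^{n-1}}T\,\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid X_n)\,\|\,q(\cdot\mid X_n)\big).$$

In each part below, one model fits two article laws. The bound therefore applies to every way of turning that model into a policy.

**Theorem 4.**

*(a) For all $K,T\ge2$ and $0<\varepsilon\le1/(4K)$, there are two laws with binary outcomes, not both exchangeable, under which $g\equiv1/2$ has $\varepsilon(g)\le\varepsilon$. Every policy has $V^*-V(\pi)\ge\sqrt{K\varepsilon}/60$ under one of them.*

*(b) For $T\ge8$ and $K=2T$, there are two laws with exchangeable binary outcomes and a model $q$ with ordinary per-token excess loss at most $4/T^2$ under both. Every policy has $V^*-V(\pi)\ge1/50$ under one of them.*

In the setting of (b), a *monotone* excess loss of $4/T^2$ would give a gap of at most $\sqrt{32/T}$.

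# A Interpreting the Training Loss

**Lemma 1.** *On the logs of any policy, the log loss $-r\log x-(1-r)\log(1-x)$ and the squared loss have the same monotone minimizer. The excess log loss of a monotone $g$ is at least $2\varepsilon_\pi(g)$.*

**Example 1 (Optimism from the constraint).** Suppose an article is always clicked with probability $p$, and otherwise is never clicked. An unconstrained model predicts $p$ at first. A monotone model that starts at $x$ can drop to $0$ after a non-click, but it cannot exceed $x$ after a click. Its loss is then $p(1-x)^2+(1-p)x^2/T$. The minimizer is $x=p/(p+(1-p)/T)$, which is the article's Gittins index.

**Example 2 (Why we round).** Let every article pay $0$ for $T$ showings and $1$ afterwards, so that $\Gamma\equiv V^*=\beta^T$. An arbitrarily small, strictly decreasing perturbation of $\Gamma$ makes $\pi_{g,0}$ cycle through the articles. Its value is then only $\beta^{KT}$.

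# B Theoretical Results

Let $N,N_1,\dots,N_K$ be independent copies of $H$, independent of the articles and the seed. For a bounded sequence $f=(f_n)$ of functions of one article, write

$$\langle f\rangle=\mathbb E f_N=\sum_{n\ge1}\frac{\beta^{n-1}}T\,\mathbb Ef_n .$$

Null sets and conditional expectations refer to this probability measure on tokens.

Let $\mathcal M$ be the set of bounded, real-valued, measurable functions of histories that are nonincreasing along every outcome sequence. It contains the constants. Applying a bounded, coordinatewise nondecreasing Borel function to members of $\mathcal M$ gives a member of $\mathcal M$.

## B.1 Policies as monotone weights

**Lemma 2.** *Every policy $\pi$ has an* occupancy *$u^\pi\in\mathcal M$, with $0\le u^\pi\le K$ and $\langle u^\pi\rangle=1$, such that for every bounded $f$,*

$$\frac1T\,\mathbb E\sum_{t\le H}f^{(A_t)}_{n_t}=\langle u^\pi f\rangle .$$

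*Proof.* Run $\pi$ forever, and let $t_a(n)\in[n,\infty]$ be the round of the $n$th showing of article $a$. Since $t_a(n+1)\ge t_a(n)+1$, the quantity $\beta^{t_a(n)-n}\in[0,1]$ is nonincreasing in $n$. It is determined by $X^{(a)}_n$, the other articles, and the seed. Integrating out the last two gives a function $u_a\in\mathcal M$ with values in $[0,1]$.

By independence, article $a$ contributes $\frac1T\sum_n\mathbb E[\beta^{t_a(n)-1}f^{(a)}_n]=\langle u_af\rangle$. Set $u^\pi=\sum_au_a$. Taking $f\equiv1$ gives $\langle u^\pi\rangle=1$. ∎

Thus $V(\pi)=\langle u^\pi R\rangle$ and $L_\pi(g)=\langle u^\pi(R-g)^2\rangle$. The occupancy of $\pi_{\rm unif}$ is $1$, and mixing policies mixes their occupancies.

**Lemma 3.** *For a monotone predictor $g$, let $M(g)=\mathbb E\max_ag^{(a)}_{N_a}$.*

*(a) Every policy satisfies $\langle u^\pi g\rangle\le M(g)$. Moreover, $u^\pi>0$ almost surely.*

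*(b) Let $s$ be the occupancy of $\pi_{g,h}$ or $\bar\pi_{g,h}$. Let $A$ be the article this policy would choose if each article $a$ had history $X^{(a)}_{N_a}$. Then*

$$\langle sf\rangle=\mathbb Ef^{(A)}_{N_A}\ \text{ for all bounded } f,\qquad \langle sg\rangle\ge M(g)-h .$$

*(c) We have $s=\varphi(g)$ for a nondecreasing $\varphi:[0,1]\to[0,K]$. For $\pi_{g,h}$ with $h>0$, $\varphi$ is $K/h$-Lipschitz. For $\bar\pi_{g,h}$, it is constant on each cell $[jh,(j+1)h)$.*

*Proof.* (a) Fix the articles, the seed, and $\lambda\in[0,1]$. Let $m\le\infty$ count the pairs $(a,n)$ with $g^{(a)}_n>\lambda$. At most $m$ rounds use such a pair, so these rounds have total weight at most

$$\sum_{t\le m}\frac{\beta^{t-1}}T=1-\beta^m .$$

By monotonicity, the pairs form an initial segment of each article. Hence $1-\beta^m=\mathbb P(\max_ag^{(a)}_{N_a}>\lambda)$. Integrate over $\lambda$ and take expectations.

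Applying the bound to the monotone predictor $\mathbf 1\{u^\pi>0\}$ gives $1\le1-\langle\mathbf 1\{u^\pi=0\}\rangle^K$. So $u^\pi>0$ almost surely.

(b) Fix the articles and the seed. For $b\ne a$, say that $(b,j)$ *beats* $(a,n)$ if it has a higher score, or the same score and higher priority. The positions of $b$ that beat $(a,n)$ form an initial segment, of some length $m_b\le\infty$.

The policy cannot use $(a,n)$ until it has used all of these positions. Until it uses $(a,n)$, it can use no other position of $b$. Therefore $t_a(n)=n+\sum_{b\ne a}m_b$, and

$$\beta^{t_a(n)-n}=\prod_{b\ne a}\mathbb P(N_b>m_b)=\mathbb P(A=a\mid N_a=n).$$

Substituting into the proof of Lemma 2 gives the identity. The inequality holds because the chosen prediction is within $h$ of the largest one.

(c) By the last display, $s=\varphi(g)$, where $\varphi(x)$ is $K$ times the probability that an article with prediction $x$ wins against $g^{(2)}_{N_2},\dots,g^{(K)}_{N_K}$. This is nondecreasing in $x$. Given the seed, winning depends on $x$ only through its score. Under the random shift, $x$ and $y$ receive different scores with probability at most $|x-y|/h$. ∎

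## B.2 Consequences of low loss

**Lemma 4.** *Let $u=u^\pi$, let $g$ be a monotone predictor, and suppose $g+\eta d\in\mathcal M$ for some $\eta>0$. Then*

$$\langle u(R-g)d\rangle\le\frac{\varepsilon_\pi(g)}{2\eta}+\frac\eta2\langle ud^2\rangle .$$

*Proof.* Expanding the square gives

$$L_\pi(g)-L_\pi(g+\eta d)=2\eta\langle u(R-g)d\rangle-\eta^2\langle ud^2\rangle .\tag{2}$$

Clipping $g+\eta d$ to $[0,1]$ preserves monotonicity and does not increase the loss. So the left side is at most $\varepsilon_\pi(g)$. ∎

**Lemma 5.** *Let $u=u^\pi$. The loss $L_\pi$ has an almost surely unique monotone minimizer $g$. For every bounded Borel $F\ge0$,*

$$\langle u(R-g)F(g)\,m\rangle\le0\qquad\text{for all }m\in\mathcal M,\tag{3}$$

$$\langle(R-g)F(g)(K-w)\rangle\ge0\qquad\text{for all }w\in\mathcal M\text{ with }w\le K.\tag{4}$$

Inequality (4) does not involve the logging policy. This is why no reweighting is needed.

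*Proof.* The monotone predictors form a convex set in $L^2$ with weight $u$. The set is closed: given a convergent sequence, take the pointwise limit superior along an almost surely convergent subsequence. So the projection of $R$ onto it exists. It is almost surely unique because $u>0$.

First let $F$ be Lipschitz. For small $\eta$, the map $(x,y)\mapsto x+\eta F(x)y$ is nondecreasing in both arguments on $[0,1]\times[-\|m\|_\infty,\|m\|_\infty]$. Hence $g+\eta F(g)m\in\mathcal M$, and Lemma 4 with $\eta\downarrow0$ gives (3).

The finite signed measure $B\mapsto\langle u(R-g)m\mathbf 1\{g\in B\}\rangle$ thus gives every nonnegative Lipschitz function a nonpositive integral. It is therefore a nonpositive measure, which proves (3) for Borel $F$.

For (4), let $c>0$ and $m=(w-K)/\max\{u,c\}$. The numerator is nonpositive, so $m$ is nondecreasing in both $w$ and $u$. Hence $m\in\mathcal M$. Apply (3) and let $c\downarrow0$, using $u>0$ and dominated convergence. ∎

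Taking $m=\pm1$ in (3) gives the calibration identity

$$\langle u(R-g)F(g)\rangle=0 .\tag{5}$$

## B.3 Proof of Theorem 1

(a) Lemma 5 with $u=1$ gives $\Gamma$. Let $s=\varphi(\Gamma)$ be the occupancy of $\pi_{\Gamma,0}$. For any $\pi$, by (3), Lemma 3 and (5),

$$V(\pi)=\langle u^\pi R\rangle\le\langle u^\pi\Gamma\rangle\le M(\Gamma)=\langle s\Gamma\rangle=\langle sR\rangle .$$

So $V(\pi_{\Gamma,0})=V^*=M(\Gamma)$.

(b) Fix $\pi$, and let $s=\varphi(g)$ be the occupancy of $\pi_{g,h}$. Put $d=u^\pi-s$ and $\eta=h/K$. By Lemma 3,

$$V(\pi)-V(\pi_{g,h})=\langle gd\rangle+\langle(R-g)d\rangle\le h+\langle(R-g)d\rangle .$$

Since $\varphi$ is $K/h$-Lipschitz, $x-\eta\varphi(x)$ is nondecreasing. Therefore

$$g+\eta d=\big(g-\eta\varphi(g)\big)+\eta u^\pi\in\mathcal M .\tag{6}$$

Also $\langle d^2\rangle\le\langle(u^\pi)^2\rangle+\langle s^2\rangle\le2K$. Lemma 4 now gives $\langle(R-g)d\rangle\le K\varepsilon(g)/(2h)+h$. Take the supremum over $\pi$. When $\varepsilon=0$, the final claim of (b) is part (a).

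(c) For $\pi=\pi_{f,h'}$, the occupancy $u^\pi$ is a nondecreasing function of $f$. So (6) has the form $a(g)+b(f)$, and the hypothesis bounds the left side of (2) by $\varepsilon$. The rest of the proof of (b) is unchanged. ∎

## B.4 Proof of Theorem 2

(a) Let $r(g)$ be the conditional expectation of $R-g$ given $g$, and let $\alpha=\langle r(g)\rangle=\langle R-g\rangle$. By (4) with $w=0$, we have $r(g)\ge0$. Clearly $r(g)\le1$.

The occupancy $s$ of $\pi^+$ is a function of $g$. By Lemma 3(b) and independence,

$$V(\pi^+)=\langle sg\rangle+\langle s\,r(g)\rangle\ge M(g)+\mathbb E\prod_{a=1}^Kr\big(g^{(a)}_{N_a}\big)=M(g)+\alpha^K .$$

By (5) and Lemma 3(a), $V(\pi_0)=\langle u^{\pi_0}g\rangle\le M(g)$. Hence $V(\pi^+)-V(\pi_0)\ge\alpha^K$.

For any occupancy $w$, (4) with $F=1$ gives $\langle w(R-g)\rangle\le K\alpha$. Hence $V^*\le M(g)+K\alpha\le V(\pi^+)+K\alpha$. Combining the two bounds proves (a).

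(b) *Step 1: the fits increase.* Let $g$ be the fit to any policy's logs. Let $g'$ be the fit to the logs of a policy whose occupancy has the form $u'=\varphi(g)$. We claim that $g'\ge g$ almost surely.

Fix $t$ and let $E=\{g'\le t<g\}$. Apply (4) to $g$ with $F(x)=\varphi(x)\mathbf 1\{x>t\}$ and $w=K\mathbf 1\{g'>t\}$. Apply (3) to $g'$ with $F(x)=\mathbf 1\{x\le t\}$ and $m=\mathbf 1\{g>t\}$. These give

$$\langle u'(R-g)\mathbf 1_E\rangle\ge0\ge\langle u'(R-g')\mathbf 1_E\rangle .$$

So $\langle u'(g'-g)\mathbf 1_E\rangle\ge0$. Since $u'>0$ and $g'<g$ on $E$, the set $E$ is null. Ranging over rational $t$ proves the claim.

The claim gives $g^{[k+1]}\ge g^{[k]}$. With $\varphi\equiv1$, it also gives $\Gamma\ge g^{[k]}$.

*Step 2: each fit advances by one cell.* We prove $g^{[k]}\ge\min\{\Gamma,(k-1)h\}$ by induction. The case $k=1$ is trivial. Assume the case $k$, and write $\lambda=(k-1)h$ and $g'=g^{[k+1]}$. It suffices to show that $E=\{g'\le t<\Gamma\}$ is null for every $t<\lambda+h$.

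If $t<\lambda$, this follows from $g'\ge g^{[k]}\ge\min\{\Gamma,\lambda\}$. Otherwise, suppose $E$ is not null. On $E$ we have

$$\lambda\le g^{[k]}\le g'\le t<\lambda+h .$$

By Lemma 3, the occupancy of $\pi_k$ is then a positive constant on $E$. Apply (3) to $g'$ with $F(x)=\mathbf 1\{x\le t\}$ and $m=\mathbf 1\{\Gamma>t\}$. Dividing by the constant gives $\langle(R-g')\mathbf 1_E\rangle\le0$.

Next apply (3) to $\Gamma$ with $F(x)=\mathbf 1\{x>t\}$ and $m=-\mathbf 1\{g'\le t\}$. This gives $\langle(R-\Gamma)\mathbf 1_E\rangle\ge0$. So $\langle(g'-\Gamma)\mathbf 1_E\rangle\ge0$, which contradicts $g'<\Gamma$ on $E$.

Finally, once $g^{[k]}=\Gamma$, the occupancy $s$ of $\pi_k$ is a function of $\Gamma$. By (5), $V(\pi_k)=\langle s\Gamma\rangle\ge M(\Gamma)-h=V^*-h$. ∎

## B.5 Proof of Theorem 3

Fix a policy $\pi$ and put $\theta=\delta/K$. Let $w$, $u$ and $v$ be the occupancies of $\mathrm{mix}_\delta(\pi)$, $\sigma_k$ and $\sigma_{k+1}$. All three take values in $[\delta,K]$. Let $g$ be the predictor chosen at step $k$, so that $v=\psi(g)$ with $\psi=(1-\delta)\varphi+\delta$. Define

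$$D=\theta w+(1-\theta)u-v .$$

We show that $\langle RD\rangle\le2h$. The contributions of $\pi_{\rm unif}$ cancel in $D$, so Lemma 3 gives $\langle gD\rangle\le h$. It remains to prove $\langle(R-g)D\rangle\le h$.

Suppose first that $\varepsilon=h=0$. Then $D=(1-\theta)u-(1-\delta)\varphi(g)-\theta(K-w)$. The first term contributes zero by (5), and the other two contribute at most zero by (4).

Now suppose $\varepsilon>0$. Put $\eta=h\theta$ and

$$d=\frac Du=1-\theta-\frac{v-\theta w}{u}.$$

Consider the map

$$(x,y,z)\mapsto x-\eta\,\frac{\psi(x)-\theta y}{z}\qquad\text{on }[0,1]\times[0,K]\times[\delta,K].$$

It is nondecreasing in $y$. It is nondecreasing in $z$ because $\psi\ge\delta\ge\theta y$. It is nondecreasing in $x$ because $\eta(K/h)/\delta=1$. Evaluating it at $(g,w,u)$ shows that $g+\eta d\in\mathcal M$.

Since $0\le v-\theta w\le K$ and $\langle v-\theta w\rangle=1-\theta$,

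$$\langle ud^2\rangle=\Big\langle\frac{(v-\theta w)^2}{u}\Big\rangle-(1-\theta)^2\le\frac K\delta=\frac1\theta .$$

Lemma 4 gives $\langle(R-g)D\rangle\le\varepsilon/(2h\theta)+h/2=h$, as required.

With $W=\langle wR\rangle$, the bound $\langle RD\rangle\le2h$ reads

$$W-V(\sigma_{k+1})\le(1-\theta)\big(W-V(\sigma_k)\big)+2h .$$

Iterating gives $W-V(\sigma_k)\le(1-\theta)^k+2h/\theta$. Since $W\ge V(\pi)-\delta$, taking the supremum over $\pi$ finishes the proof. ∎

## B.6 Proof of Lemma 1

We use the mixture representation of proper losses [15]. For $\lambda\in(0,1)$, let

$$S_\lambda(r,x)=\lambda(1-r)\mathbf 1\{x>\lambda\}+(1-\lambda)r\,\mathbf 1\{x\le\lambda\}.$$

Direct integration shows that $2\int_0^1S_\lambda\,d\lambda=(r-x)^2+r(1-r)$, and that $\int_0^1\frac{S_\lambda}{\lambda(1-\lambda)}\,d\lambda$ is the log loss.

Let $f$ be the monotone minimizer of $L_\pi$, let $u=u^\pi$, and put $I_\lambda=\mathbf 1\{f>\lambda\}-\mathbf 1\{g>\lambda\}$. By (3) and (5),

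$$e(\lambda):=\big\langle u\,[S_\lambda(R,g)-S_\lambda(R,f)]\big\rangle=\langle u(R-\lambda)I_\lambda\rangle\ge\langle u(f-\lambda)I_\lambda\rangle\ge0 .$$

So $f$ also minimizes the log loss. Its log loss is finite, by comparison with $g\equiv1/2$. The excess log loss of $g$ is therefore

$$\int_0^1\frac{e(\lambda)}{\lambda(1-\lambda)}\,d\lambda\ge4\int_0^1e(\lambda)\,d\lambda=2\varepsilon_\pi(g).\qquad∎$$

**Remark 1.** For $u=1$, minimizing the expected loss $S_\lambda$ means deciding when to stop showing an article that costs $\lambda$ per showing. It is classical that one should stop when the Gittins index first falls to $\lambda$ or below [8, 9]. The running minimum of the index thus minimizes every $S_\lambda$, and so equals $\Gamma$. None of our proofs uses this fact.

## B.7 Proofs of Corollaries 1 and 2

*Corollary 1.* The last token of a day has the law of $(X_N,R_N)$. For $g\in\mathcal G$, let $\xi=(R-g)^2-(R-\Gamma)^2$. Then $|\xi|\le1$ and $\langle\xi\rangle=\varepsilon(g)$. Because $\Gamma$ is a projection onto a convex set,

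$$\langle\xi^2\rangle\le4\langle(g-\Gamma)^2\rangle\le4\varepsilon(g).$$

By Bernstein's inequality, the sample mean of $\xi$ is nonpositive with probability at most $\exp(-m\varepsilon(g)/(8+4/3))$. A union bound gives $\varepsilon(\hat g)\le\varepsilon$ with probability at least $1-\zeta$. Apply Theorem 1(b). ∎

*Corollary 2.* Define an auxiliary article with the same features. Its $n$th feedback is $Y_n$ for $n<T$ and is blank afterwards. Its $n$th reward is $R(Y_{\min\{n,T\}})$. During the first $T$ rounds, a policy has the same information in the original and auxiliary problems.

For a predictor held constant from position $T$ onward, the auxiliary loss equals (1). Such predictors suffice to minimize that loss. Indeed, replacing $(g_n)_{n\ge T}$ by its discounted average preserves monotonicity, and by Jensen's inequality it does not increase the loss. Extend $g$ to be constant from position $T$. Theorem 1 then gives $V^*-V(\pi_{g,h})\le2\sqrt{K\varepsilon}$ in the auxiliary problem.

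Let $\mu^{(a)}$ be the mean reward of article $a$ given its features and latent variable. Define

$$\rho_t(\pi)=\mathbb E\big[\max_a\mu^{(a)}-\mu^{(A_t)}\big]\ge0,\qquad\bar\rho(\pi)=\frac1T\sum_{t\le T}\rho_t(\pi).$$

Since $Y_T$ is never revealed, the expected auxiliary reward in every round is $\mathbb E\mu^{(A_t)}$. Using $\beta^{T-1}\ge1/e$,

$$Q(\pi):=\mathbb E\max_a\mu^{(a)}-V(\pi)=\sum_{t\ge1}\frac{\beta^{t-1}}T\rho_t(\pi)\ge\frac{\bar\rho(\pi)}e .$$

Extend any $T$-round policy $\pi$ by repeating forever its action from a uniformly random round in $\{1,\dots,T\}$. The extension has $Q\le(1+\beta^T)\bar\rho(\pi)\le(1+1/e)\bar\rho(\pi)$. Hence

$$\bar\rho(\pi_{g,h})\le(1+e)\bar\rho(\pi)+2e\sqrt{K\varepsilon}.$$

Finally, $\Delta-\bar\rho$ does not depend on the policy and is nonnegative by Jensen's inequality. So the same bound holds for $\Delta$. ∎

## B.8 Proof of Theorem 4

In both parts, the reward is the observed click, and we condition on an event $E$ determined by the features. A policy can be changed on $E$ alone. Its overall gap is therefore at least $\mathbb P(E)$ times its gap given $E$.

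(a) Let $b=\beta^T\in[1/4,1/e]$, and set

$$\kappa=\frac{\sqrt{K\varepsilon}}6,\qquad\kappa'=\frac{2\kappa(1-b)}b\le6\kappa\le\frac12 .$$

The features mark an article as *special* with probability $1/K$. Clicks are independent given the features. Other articles have click rate $1/2$. A special article has rate $1/2-\kappa$ for its first $T$ showings. Afterwards its rate is $1/2-\kappa$ under $p_-$ and $1/2+\kappa'$ under $p_+$. Comparing $g\equiv1/2$ with the true click rate gives $\varepsilon(g)\le(6\kappa)^2/K=\varepsilon$ under both laws.

Let $E$ be the event that exactly one article is special, so that $\mathbb P(E)=(1-1/K)^{K-1}\ge1/e$. Let $t(n)$ be the round of that article's $n$th showing, and put $y_n=\mathbb E[\beta^{t(n)-n}\mid E]$. This sequence is nonincreasing, and $y=y_{T+1}$ is the same under both laws.

Given $E$, the value under $p_-$ is at most $1/2-\kappa(1-b)y$, while $1/2$ is attainable. The value under $p_+$ is at most

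$$\tfrac12-\kappa(1-b)y+\kappa'by=\tfrac12+\kappa(1-b)y,$$

while always showing the special article earns $1/2+\kappa(1-b)$. The two conditional gaps sum to at least $\kappa(1-b)$. So one overall gap is at least $\kappa(1-1/e)/(2e)\ge\sqrt{K\varepsilon}/60$.

(b) The features mark an article as *safe* or *risky* with equal probability. Safe articles have i.i.d. clicks at rate $1/2$. Under $p_0$, risky articles are never clicked. Under $p_1$, a risky article is a *hit* with probability $\rho=4/T$. Hits are always clicked, and other risky articles never are.

Take $q=p_1$, which has zero excess loss under $p_1$. Under $p_0$ it errs only on the first token of a risky article. Its excess loss is then $-\log(1-\rho)/(2T)\le4/T^2$.

Let $E$ be the event that at least one article is safe and at least $T$ are risky. Then $\mathbb P(E)\ge1/2$. Condition on $E$, and let

$$x=\sum_{t\ge1}\frac{\beta^{t-1}}T\,\mathbb P_{p_0}(A_t\text{ is risky}).$$

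Under $p_0$ the gap is $x/2$.

Under $p_1$, let $\tau$ be the first round with a click on a risky article. Couple the two runs through the features, the seed and the safe clicks. Then $\tau=t$ requires the $p_0$ run to show a hit in round $t$, and that run is independent of the hit labels. Hence $\mathbb E\beta^{\tau-1}\le\rho Tx=4x$. The value under $p_1$ is therefore at most

$$\tfrac12+\tfrac12\,\mathbb E\beta^{\tau-1}\le\tfrac12+2x .$$

Now consider trying up to $T$ fresh risky articles and keeping the first one that is clicked. This earns at least

$$1-\frac1T\sum_{t\ge1}(1-\rho)^t-\beta^T(1-\rho)^T\ge\frac34-e^{-5}>0.74 .$$

One conditional gap is thus at least $\max\{x/2,\,0.24-2x\}\ge0.048$. The corresponding overall gap is at least $0.024>1/50$. ∎

# C Related Work

**Exploration with Pretrained Sequence Models.** The problem, and the goal of reducing exploration to offline prediction, come from [1]. Its extended version [2] and contextual sequel [3] also bound regret through a whole-sequence loss. Tan et al. [4] bound the cost of approximate Thompson sampling with prior-data fitted networks. Simchowitz et al. [5] study sensitivity to a misspecified prior. These methods use a probabilistic model of the outcomes, whereas we learn one scalar function of the history.

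**Gittins Index Theory.** The optimality of index policies is due to Gittins and Jones; see [6]. The identity $V^*=M(\Gamma)$ is a form of Whittle's formula [7]. The running minimum is Weber's prevailing charge [8], and El Karoui and Karatzas [9] treat non-Markov arms. Bank and El Karoui [10] and Bank and Föllmer [11] link such running extrema to optimization over monotone processes.

Theorem 1(a) should be read as a regression form of this theory. Lemmas 2 and 3 are close to the achievable-region and surrogate-value arguments [12, 13]. Inequality (3) and Lemma 1 adapt standard facts about isotonic regression [14]. To our knowledge, the new results are the loss-to-value bounds in Theorem 1(b) and (c), the retraining guarantees in Theorems 2 and 3, and the lower bounds in Theorem 4.

**Learning Index Policies.** Indices have been estimated by Q-learning [16] and by simulation [17]. The closest regression approach we know is that of Atsidakou et al. [18], who learn reservation values for Pandora's box with a convex loss. Each box there is opened at most once, so the loss involves a single outcome. Moseley et al. [19] show that Gittins scheduling is brittle under model error, and they repair it by extending service periods. Example 2 shows a similar brittleness.

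**From Prediction to Decisions.** Our split into predicted value and residual follows the loss outcome indistinguishability argument [20]. Randomized rounding of forecasts appears in work on calibration [21]. The additional fact we use is that every adaptive policy acts on an article through a monotone weight, so it supplies a feasible direction for the constrained loss. Theorem 3 resembles guarantees for approximate policy iteration [22], but it regresses only on immediate rewards and has no horizon factor.

# D Discussion

For i.i.d. arms and a geometric horizon, Bayes-optimal exploration reduces to a prediction problem that is convex in the predictor. The same prediction problem, solved on a policy's own logs, performs policy improvement.

**Limitations.** Articles must be independent and must change only when shown. We do not treat user contexts. For a fixed horizon, we obtain only a constant-factor regret guarantee, and only for conditionally i.i.d. outcomes.

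Like the bound in [1], our general bounds assume a small excess loss. They do not show that training a neural network achieves it, and setting $h$ requires an upper bound on it. The monotone and ordinary excess losses use different baselines, so Theorem 4(b) compares what they certify, not how hard they are to reduce. We do not claim that the error term in Theorem 3 is tight, and we report no experiments.
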